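# Lower Bounds for Learning Support Correlation Filters with Fourier Transforms and Position-Oblivious Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A support correlation filter (SCF) is a support vector machine trained on all cyclic translates of an $n\times n$ image. It is learned by alternating discrete Fourier transforms (DFTs) with element-wise operations, at a cost of $O(n^2\log n)$ per iteration. In this paper, we bound the number of DFTs that such methods need. We allow arbitrary element-wise operations, even ones tailored to the input, provided that each applies the same function at every position. For every $\eta>0$, every fixed trade-off parameter and infinitely many $n$, we construct an image with pixels in $[0,1]$ and one positive translate on which all such methods are slow. After $n^{1-\eta}$ DFTs, the slack vector has relative $\ell_1$ error at least $1/48$, and the objective has relative error at least $n^{-4}$. If the condition parameter is limited to $\kappa\ge n^{2\eta}$, the bound is $n^{-\eta}\min\{n,\sqrt\kappa\}$. We also show that, in the same model, both exponents are optimal for the objective error. The proofs use no complexity assumption.

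## I. Introduction

Training a classifier on every translate of an image is attractive for visual tracking because the data matrix is circulant. With the squared loss, the DFT diagonalizes the whole problem, and a constant number of transforms gives the exact filter [2], [3].

Zuo *et al.* [1] extend this approach to the squared hinge loss. Their algorithm updates auxiliary variables pixel by pixel and the filter frequency by frequency, so one iteration takes two transforms. They report a complexity of $O(n^2\log n)$ and linear convergence to the optimum. However, their operation count covers a single iteration. This leaves open whether a better combination of the same two ingredients could learn an SCF with few transforms.

The usual lower bounds of convex optimization do not settle the question. Oracle bounds hide a matrix from the algorithm, but one product reveals a circulant matrix. Span bounds allow multiplication by the matrix, whereas a DFT-based method can apply any function of it at the same cost.

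In this paper, we prove a lower bound that allows all of these operations. We call an algorithm *oblivious* if it uses only DFTs and element-wise maps that do not read the position. The maps may be discontinuous, and they may be chosen with full knowledge of the solution.

First, for every $\eta>0$ and infinitely many $n$, oblivious algorithms need more than $n^{1-\eta}$ transforms to reach a relative objective error below $n^{-4}$, or a relative $\ell_1$ slack error below $1/48$. This holds with bounded pixels, a fixed trade-off parameter and one positive sample. With explicitly stored arrays, it amounts to $n^{3-\eta}$ operations. Second, if the condition parameter is limited to $\kappa\ge n^{2\eta}$, the bound is $n^{-\eta}\min\{n,\sqrt\kappa\}$. In this model, access to the full spectrum therefore cannot improve the exponent of accelerated gradient descent. Third, $O(n\log^3 n)$ transforms and tailored maps always give the exact filter, so the exponent of $n$ cannot be raised in the model either.

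## II. Related Work and Problem Context

### A. Solvers for correlation filters

The alternating scheme of [1] has counterparts for structured and part-based trackers [4], [5], and accelerated splitting methods have been developed for related filters [6]. These works design solvers and do not give lower bounds for classes of solvers.

We note that the rate theorem of [1] gives no iteration count. Its contraction factor is the spectral radius of a matrix $T$, which is stated to be less than one. For labels $y=\pm1$, the matrix $T$ multiplies by $y$, takes the ridge regression fit with a free bias, and multiplies by $y$ again. The bias fits a constant target exactly. Hence $Ty=y$, and the spectral radius is at least one.

### B. Lower bounds and refinement of partitions

The $\sqrt\kappa$ barrier for first-order methods is classical [7], [8], and it extends to proximal oracles [9]. We borrow Nesterov's idea of a chain that is uncovered one link at a time. His hard matrix can be inverted by fast transforms, so we need a different way to hide the chain. Lower bounds for the cost of one transform or convolution in restricted circuits [10], [11] concern a different quantity.

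Our analysis follows the partition of positions that an algorithm can tell apart. The action of the DFT on partitions is studied in coding theory [12]. Long chains of parity constraints are the standard way to delay the related Weisfeiler–Leman refinement [13]–[15], and our chain is of this kind. We also use the classical behavior of unions of lines in $\mathbb Z_p^2$ (see [16]), and we keep the pixels bounded with signs modeled on Dillon's partial spreads [17]. Our exact upper bound adapts Kluge's multiplier argument for abelian Cayley graphs [18], together with the principle that a stable partition supports an optimum [19].

In this work, we realize a parity chain of length $n^{1-\eta}$ inside the two-dimensional DFT and force an SCF with one positive sample to depend on all of it. We know of no earlier lower bound on the number of DFTs needed to learn an SCF.

## III. Oblivious Support Correlation Filtering

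We first define the problem and the class of algorithms, and then construct the hard images.

### A. Problem formulation

An *array* is a function on $G=\mathbb Z_n^2$. Products, quotients and roots of arrays are element-wise. On any group, $\delta$ is the indicator of the origin and $\mathbf 1$ is the constant one. The unitary DFT is

$$\mathcal Ff(\omega)=\frac1n\sum_{t\in G}f(t)e^{-2\pi i\,\omega\cdot t/n}.$$

For a real image $x$, let $X$ be the matrix with rows $x(\cdot-t)$. Then

$$\mathcal F(Xw)=n\,\overline{\mathcal Fx}\,\mathcal Fw,\qquad \mathcal F(X^\top u)=n\,\mathcal Fx\,\mathcal Fu. \tag{1}$$

Fix $C>0$ and labels $y\in\{-1,0,1\}^G$ in which both signs occur. The label $0$ marks a discarded sample. The SCF minimizes

$$J(w,b)=\|w\|^2+C\|\xi\|^2,\qquad \xi=|y|\max\{0,\,1-y(Xw+b)\}.$$

The optimal filter $w^*$ and slack vector $\xi^*$ are unique. We write $J^*$ for the minimum. Since $J-\|w\|^2$ is convex,

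$$J(w,b)-J^*\ge\|w-w^*\|^2. \tag{2}$$

Let $M=\mathrm{Id}+CXX^\top$. On arrays with sum zero, the eigenvalues of $M$ lie between $1$ and the *condition parameter*

$$\kappa(x)=1+Cn^2\max_{\omega\ne0}|\mathcal Fx(\omega)|^2.$$

**Class labels.** The lower bound uses $y=2\delta-\mathbf 1$, so the image is positive and all its other translates are negative. The labeling rule of [1] gives these labels when its confidence map is sufficiently narrow.

**Definition 1.** An *oblivious algorithm* starts with the arrays $x$ and $y$ and has two operations.

1. From arrays $f_1,\dots,f_l$ that it holds, it may form $t\mapsto g(f_1(t),\dots,f_l(t))$ for any function $g:\mathbb C^l\to\mathbb C$. This is free.
2. In one *round*, it may apply $\mathcal F$ or $\mathcal F^{-1}$ to any finite number of arrays that it holds.

Arithmetic is exact. The choice of each $g$ may be random and may depend arbitrarily on $(x,y,C)$. The output is a real array $w$ that the algorithm holds, together with any real number $b$.

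**Comparisons with existing solvers.** Because $g$ may depend on the input, all inner products, line searches and thresholds are free. The class contains the algorithm of [1] started from zero. It also contains accelerated projected gradients, the alternating direction method of multipliers, quasi-Newton updates, and Newton iterations solved by conjugate gradients. Diagonal and circulant preconditioners built from held arrays are allowed.

The class excludes operations that read the position, such as addressing a chosen pixel, applying an external window, or drawing independent noise at each pixel. Some restriction is necessary, since a tailored $g$ that reads $t$ could output $w^*(t)$ at once.

### B. The DFT on cells

Fix $r\ge3$, put $d=2^{r+1}$, and let $P$ be a large power of two. By the prime number theorem for arithmetic progressions, there are distinct primes $p_1,\dots,p_r\in[P,2P]$ congruent to $-1$ modulo $d$. Set

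$$n=2p_1\cdots p_r,\qquad H=\mathbb Z_{p_1}^2\times\dots\times\mathbb Z_{p_r}^2.$$

By the Chinese remainder theorem, $G=\mathbb Z_2^2\times H$, and we write $t=(t_0,t_1,\dots,t_r)$. The DFT is the tensor product of unitary DFTs on the factors, each taken with some primitive root of unity. We denote all of them by $\mathcal F$.

In $\mathbb Z_p^2$ with $p=p_a$, every line $\ell$ through the origin satisfies $\mathcal F1_\ell=1_{\ell^\perp}$. Also $\ell\ne\ell^\perp$, because $p\equiv3\pmod 4$. The nonzero points therefore split into $(p+1)/2$ *crosses* $R=(\ell\cup\ell^\perp)\setminus\{0\}$, and

$$\mathcal F\delta=\mathbf 1/p,\qquad \mathcal F1_R=1_R+2(\delta-\mathbf 1/p). \tag{3}$$

Group the crosses into $(p_a+1)/d$ *blocks* of $2^r$ crosses, numbered from $1$. Within each block, label the crosses bijectively by sign vectors $(z_{a,1},\dots,z_{a,r})\in\{\pm1\}^r$. The origin receives block number $0$ and no signs.

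A *cell* $v=(v_1,\dots,v_r)$ is the set of points of $H$ with these block numbers. For a set $I$ of pairs $(a,i)$ with $v_a\ne0$, define the *monomial*

$$[v,I]=1_v\prod_{(a,i)\in I}z_{a,i}.$$

Distinct monomials are orthogonal. We say that $I$ *touches* $a$ if it contains some pair $(a,i)$.

**Lemma 1.** *The transform $\mathcal F[v,I]$ is a linear combination of monomials $[v',I]$ with $v'_a=v_a$ for every touched $a$. If all $v_a\neq0$, it is obtained from $[v,I]$ by replacing the block indicator $1_B$ in each untouched coordinate $a$ with $1_B+d(\delta-\mathbf 1/p_a)$.*

*Proof.* A touched factor is a combination of cross indicators whose coefficients sum to zero, so (3) shows that $\mathcal F$ fixes it. An untouched factor is $\delta$ or a sum of $d/2$ cross indicators, and (3) gives its transform. ∎

All arrays constructed below are even. On even arrays $\mathcal F=\mathcal F^{-1}$, and this operator is self-adjoint and preserves real values.

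### C. A long cycle of cells

A *rod in direction $a$* consists of all cells with prescribed nonzero block numbers in the coordinates other than $a$. Its *foot* is the cell with $v_a=0$. Put $m=P/(4d^2)$ and $[m]=\{1,\dots,m\}$.

**Lemma 2.** *Let $L$ be a power of two with $8\le L\le m^{r-1}$. There are distinct cells $v^j\in[4m]^r$ and rods $\Lambda_j$, indexed by $j\in\mathbb Z_L$, such that $\Lambda_j$ contains $v^{j-1}$, $v^j$ and no other $v^i$.*

*Proof.* Take a cyclic binary Gray code of length $L/2$, and split its bits into $r-1$ groups of at most $\log_2m$ bits. This gives a cycle of distinct points $g_i\in[m]^{r-1}$ in which consecutive points differ in one coordinate.

For $i'\neq i$, draw an arc $i\to i'$ if $g_{i'}$ or $g_{i'+1}$ lies on the axis-parallel line through $g_i$ and $g_{i+1}$. Every out-degree is less than $2m$. Every subgraph thus has a vertex of total degree less than $4m$, so there is a proper coloring $\mathrm{col}(i)\in[4m]$. Consecutive indices are adjacent and receive different colors. Put

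$$v^{2i}=(g_i,\mathrm{col}(i)),\qquad v^{2i+1}=(g_{i+1},\mathrm{col}(i)).$$

Only $v^{2i-1}$ and $v^{2i}$ begin with $g_i$, so their rod contains no other $v^j$. The coloring excludes any other $v^j$ from the rod through $v^{2i}$ and $v^{2i+1}$. ∎

Let $a_j$ be the direction of $\Lambda_j$. The cell $v^j$ lies on exactly two of these rods, $\Lambda_j$ and $\Lambda_{j+1}$, and $a_j\ne a_{j+1}$. Any cell lies on at most $r$ of them, and a foot lies on only one. Each $v^j$ has

$$s=\prod_a d(p_a-1)\ge2n$$

points. Let $I_a=\{(a',a):a'\ne a\}$. These sets are disjoint, and $I_a$ touches every coordinate except $a$. On $H$, define

$$E_j=[v^j,\emptyset],\qquad \chi_j=\sum_{v\in\Lambda_j}[v,I_{a_j}],$$

$$\psi_j=\chi_j\chi_{j+1}=[v^j,I_{a_j}\cup I_{a_{j+1}}],\qquad \phi_j=\tfrac12E_j(\chi_j+\chi_{j+1}).$$

By Lemma 1, $\mathcal F\psi_j=\psi_j$. The spectrum of the image will contain all the products $\psi_j$, but only two of their factors, $\chi_0$ and $\chi_1$. The solution will involve every $\chi_j$.

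### D. The hard image

On $\mathbb Z_2^2$, listed as $00,10,01,11$, let

$$\beta=(-1,1,1,1),\qquad \beta'=(0,\tfrac12,\tfrac12,-1).$$

Then $\mathcal F\beta=-\beta$, $\mathcal F\beta'=\beta'$ and $\beta\beta'=\beta'$. On $G$, define

$$\Psi=\beta\otimes\sum_j\psi_j,\qquad \Phi_j=(-1)^j\beta'\otimes\phi_j,\qquad \Phi(c)=\sum_jc_j\Phi_j.$$

The array $\Psi$ takes values in $\{0,\pm1\}$ and satisfies $\mathcal F\Psi=-\Psi$. Let $S=\{\Psi=1\}$, and let $S_j$ be the part of $S$ over $v^j$. Then $0\notin S$ and $|S_j|=2s$. The array $\Phi_j$ is supported in $S_j$ and has sum zero. It satisfies $|\Phi_j|\le1$ and $\|\Phi_j\|^2=3s/4$.

Let $\sigma(t)=\prod_{a\ge1:\,t_a\ne0}z_{a,a}$. For a small perturbation $\nu$ specified below, set

$$\theta=4PL^2,\qquad \mu_0=2+\theta(1-\Psi),\qquad \mu=\mu_0+\nu,$$

$$x=\tfrac12\mathbf 1+\frac1{n\sqrt C}\,\mathcal F\big(\sigma\sqrt{\mu-1}\big). \tag{4}$$

Note that $\theta\le4P^{2r-1}\le n^2/P$. The spectrum in (4) is small on $S$. Since $\mathcal F\Psi=-\Psi$, the off-center autocorrelation is largest on the same set, and this makes $S$ the set of negative support vectors.

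**Proposition 1.** *Suppose that $P$ and $L$ exceed a threshold depending only on $r$ and $C$. There is an array $\nu$ with the following properties.*

1. *We have $|\nu|\le1$. The array $\nu$ is supported over $v^0$, where it is a function of $(t_0,\chi_0,\chi_1)$.*
2. *The image (4) lies in $[0,1]^G$, and $\kappa(x)\le3+2\theta$.*
3. *For $y=2\delta-\mathbf 1$, there are a probability vector $\alpha$ supported on $S$ and a number $0<D\le5\theta$ such that*

$$\xi^*=\frac2D(\delta+\alpha),\qquad w^*=\frac{2C}DX^\top(\delta-\alpha),\qquad J^*=\frac{4C}D, \tag{5}$$

$$\langle\alpha,\Phi_j\rangle\ge\frac1{12L},\qquad \langle\alpha,\mathcal F\Phi_j\rangle\ge\frac1{12L}\qquad\text{for all }j. \tag{6}$$

The proof is in Appendix B.

## IV. Complexity Evaluation

### A. Lower bound

**Theorem 1.** *Let $C>0$ and $0<\eta<1$. For infinitely many $n$, and for every $\kappa\ge n^{2\eta}$, there is an image $x\in[0,1]^G$ with $\kappa(x)\le\kappa$ and the following property. With labels $y=2\delta-\mathbf 1$, the output $(w,b)$ of every oblivious algorithm that uses at most*

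$$n^{-\eta}\min\{n,\sqrt\kappa\}$$

*rounds satisfies*

$$\|\xi-\xi^*\|_1\ge\frac{\|\xi^*\|_1}{48},\qquad \|w-w^*\|\ge\frac{\|w^*\|}{n^2},\qquad J(w,b)\ge(1+n^{-4})J^*.$$

The proof is in Appendix C. The same image defeats all algorithms, and $C$ may be the value $10^4$ used in [1].

**Linear convergence.** Take $\kappa=n^2$, with $n$ as in Theorem 1. Suppose an oblivious iteration uses $O(1)$ rounds per step and guarantees $\|w^k-w^*\|\le n^{O(1)}\rho^k\|w^*\|$ whenever $\kappa(x)\le\kappa$. Then Theorem 1 forces $1-\rho=O(\kappa^{-(1-\eta)/2}\log\kappa)$.

### B. Comparisons with upper bounds

**Theorem 2.** *For every $n\ge2$, image $x$, labels $y$ and $C>0$, there are oblivious algorithms that use one transform per round and*

1. *reach $J(w,b)\le(1+\epsilon)J^*$ in $O\big(\sqrt{\kappa(x)}\log(2\kappa(x)/\epsilon)\big)$ rounds, for any $0<\epsilon<1$;*
2. *find an exact minimizer in $O(n\log^3n)$ rounds.*

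The proof is in Appendix D. The first algorithm is the standard accelerated gradient method on the dual problem. The second uses maps tailored to the input and is not a practical solver. Its role is to limit what lower bounds in this model can achieve.

For the sizes in Theorem 1 and $\kappa\ge n^{2\eta}$, the worst-case number of rounds needed for relative objective error below $n^{-4}$ thus lies between

$$n^{-\eta}\min\{n,\sqrt\kappa\}\qquad\text{and}\qquad O\big(\min\{n,\sqrt\kappa\}\log^3n\big).$$

## V. Conclusions

Ridge regression on translates takes a constant number of DFTs. With the squared hinge loss, the worst-case number for oblivious algorithms at high accuracy rises to nearly $n$, and this exponent is sharp. The lower bound uses one positive sample and side lengths with several large prime factors. It makes no claim about algorithms that read positions, about larger positive regions, or about side lengths that are powers of two.

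## Appendix: Analysis of the Bounds

We first give the optimality conditions and solve the hard instance. We then prove the two theorems. In Appendices B and C, implied constants depend only on $r$.

### A. Optimality conditions

Let $\mathcal K$ be the cone of real arrays $u$ that have sum zero, satisfy $yu\ge0$, and vanish where $y=0$.

**Lemma 3.** *The pair $(w,b)$ is optimal if and only if $w=CX^\top u$ for some $u\in\mathcal K$ such that $y(Mu+b)\ge1$ at all labeled positions, with equality where $u\ne0$. In that case $\xi^*=yu$ and $J^*=C\langle u,Mu\rangle$.*

*Proof.* The gradient of $J$ vanishes exactly when $u=y\xi$ has sum zero and $w=CX^\top u$. For any $u\in\mathcal K$ and $w=CX^\top u$, we have

$$1-y(Xw+b)=1-y(Mu+b)+yu.$$

The stated conditions are therefore equivalent to $\xi=yu$. Finally, $J^*=C^2\|X^\top u\|^2+C\|u\|^2=C\langle u,Mu\rangle$. ∎

**Lemma 4.** *Let $y=2\delta-\mathbf 1$, let $\alpha$ be a probability vector on $G\setminus\{0\}$, and put $u=\delta-\alpha$. Suppose that $Mu\le\tau$ away from the origin, with equality on the support of $\alpha$. Then (5) holds with $D=\langle u,Mu\rangle$.*

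*Proof.* We have $D=Mu(0)-\tau>0$. Apply Lemma 3 to $2u/D$ with $b=-1-2\tau/D$. ∎

### B. Exact solution of the hard instance

For even arrays, put

$$M_0f=\mathcal F(\mu_0\mathcal Ff)=(2+\theta)f-\theta\mathcal F(\Psi\mathcal Ff).$$

We build $\alpha$ from a part that is constant on each $S_j$ and a part of the form $\Phi(c)$.

**Proposition 2.** *There is $q\in[7/8,9/8]^L$ such that $\alpha'=\sum_jq_j1_{S_j}$ satisfies:*

1. *$M_0\alpha'=2+3\theta/2$ on $S$;*
2. *$M_0\alpha'\ge-O(\theta(1+L/P))$ outside $S$;*
3. *$\mathcal F\alpha'=-\frac12\sum_jq_j\psi_j$ where $t_0\ne0$.*

*Proof.* Let $Q_{ij}$ be the value of $\mathcal FE_j$ on $v^i$. By Lemma 1, $Q$ is a principal submatrix of $\bigotimes_a(\mathrm{Id}-\frac d{p_a}\mathbf 1\mathbf 1^\top)$, where each factor has order $4m$. In the maximum row sum norm,

$$\|Q-\mathrm{Id}\|\le(1+4md/P)^r-1=(1+1/d)^r-1\le1/3.$$

Consider the system

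$$(2+\theta)q+\tfrac\theta2Qq=(2+\tfrac32\theta)\mathbf 1. \tag{7}$$

After division by $2+3\theta/2$, its matrix is within $1/9$ of the identity. The Neumann series gives a solution with $\|q-\mathbf 1\|_\infty\le1/8$.

We have $1_{S_j}=\frac12(\mathbf 1\otimes E_j+\beta\otimes\psi_j)$. On $\mathbb Z_2^2$, $\mathcal F\mathbf 1=2\delta$ and $\mathcal F\delta=\mathbf 1/2$. Hence

$$\mathcal F\alpha'=\delta\otimes\sum_jq_j\mathcal FE_j-\tfrac12\beta\otimes\sum_jq_j\psi_j,$$

which proves claim 3. Multiplying by $\Psi$ and transforming again gives

$$-\mathcal F(\Psi\mathcal F\alpha')=\tfrac12\mathbf 1\otimes\sum_i(Qq)_i\psi_i+\delta\otimes\sum_jq_j\mathcal FE_j. \tag{8}$$

On $S_i$, either $t_0\ne0$ and $\psi_i=1$, or $t_0=0$ and $\psi_i=-1$. In both cases (8) equals $(Qq)_i/2$. Thus (7) gives claim 1.

Outside $S$, $M_0\alpha'$ is $\theta$ times (8), and the first term of (8) is $O(1)$. Each of the $r$ factors of $\mathcal FE_j$ has absolute value at most $d$, and a negative factor equals $-d/p_a$. Hence $\mathcal FE_j\ge-d^r/P$, which gives claim 2. ∎

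Next define $\zeta_j=\frac d2\chi_j\big(1_{\{t_{a_j}=0\}}-1/p_{a_j}\big)$. Lemma 1 gives

$$\mathcal F(E_i\chi_j)=E_i\chi_j+2\zeta_j\qquad(i=j-1,\,j), \tag{9}$$

and consequently

$$\mathcal F\Phi(c)=\Phi(c)+\beta'\otimes\sum_j(-1)^j(c_j-c_{j-1})\zeta_j. \tag{10}$$

Put $\varepsilon_j=d/(2p_{a_j})$. Since $1_S(\beta'\otimes\zeta_j)=-\varepsilon_j\beta'\otimes(\phi_{j-1}+\phi_j)$, we obtain the convex combination

$$1_S\mathcal F\Phi_j=\varepsilon_j\Phi_{j-1}+(1-\varepsilon_j-\varepsilon_{j+1})\Phi_j+\varepsilon_{j+1}\Phi_{j+1}. \tag{11}$$

**Proposition 3.** *There is $c\in[1/2,3/2]^L$ with $M_0\Phi(c)=2L\,\mathcal F\Phi_0$ on $S$. Moreover, $\|\mathcal F\Phi(c)\|_\infty=O(1)$ and $\|M_0\Phi(c)\|_\infty=O(\theta)$.*

*Proof.* Let $\mathcal U$ be the span of the arrays $\beta'\otimes[v,I_{a_j}]$ with $j\in\mathbb Z_L$ and $v\in\Lambda_j$. By Lemma 1, $\mathcal F$ preserves $\mathcal U$. Multiplication by $\Psi$ annihilates a generator whose cell is not on the cycle, and it exchanges $\beta'\otimes E_j\chi_j$ with $\beta'\otimes E_j\chi_{j+1}$. Thus $M_0$ preserves $\mathcal U$, and multiplication by $1_S$ maps $\mathcal U$ into the span of the $\Phi_j$.

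It follows that $1_SM_0\Phi(c)=\Phi(Ac)$ for all $c$, where

$$A_{ij}=\frac4{3s}\langle\Phi_i,M_0\Phi_j\rangle$$

is symmetric. By (10), $\mathcal F$ fixes $\Phi(\mathbf 1)$. This array is supported where $\mu_0=2$, so $A\mathbf 1=2\cdot\mathbf 1$.

We have $\mu_0\ge2$ everywhere, and $\mu_0=2+\theta$ over every foot. Write $p=p_{a_j}$. The foot of $\Lambda_j$ has $s/(d(p-1))$ points. On it, $|\zeta_j|=d(p-1)/(2p)$ and all other terms of (10) vanish. Since $\|\beta'\|^2=3/2$, Parseval's identity gives

$$c^\top Ac\ge2\|c\|^2+\theta\sum_j\frac{d(p_{a_j}-1)}{2p_{a_j}^2}(c_j-c_{j-1})^2\ge2\|c\|^2+\frac\theta P\sum_j(c_j-c_{j-1})^2. \tag{12}$$

By (11), $1_S\mathcal F\Phi_0=\Phi(\pi)$ for a probability vector $\pi$. Take $c=2LA^{-1}\pi$, which satisfies the required equation on $S$. From $A\mathbf 1=2\cdot\mathbf 1$, we get $c=\mathbf 1+c'$ with $\sum_jc'_j=0$, and

$$c'^\top Ac'=2L\langle c',\pi\rangle\le2L\|c'\|_\infty.$$

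Because $c'$ has sum zero, the Cauchy–Schwarz inequality and (12) yield

$$\|c'\|_\infty^2\le L\sum_j(c'_j-c'_{j-1})^2\le\frac{2PL^2}\theta\|c'\|_\infty=\tfrac12\|c'\|_\infty.$$

Hence $c\in[1/2,3/2]^L$.

Each cell lies on at most $r$ rods, so (10) gives $\|\mathcal F\Phi(c)\|_\infty=O(1)$. The array $\Psi\mathcal F\Phi(c)$ is then a combination of the arrays $\beta'\otimes E_i\chi_j$, $i\in\{j-1,j\}$, with coefficients $O(1)$. By (9), its transform is also $O(1)$ everywhere. This proves the bound on $M_0\Phi(c)$. ∎

*Proof of Proposition 1.* Set

$$\gamma=\frac1{2s\sum_jq_j},\qquad \alpha=\gamma\big(\alpha'+\tfrac12\Phi(c)\big),\qquad u=\delta-\alpha.$$

On $S$ we have $\alpha\ge\gamma(7/8-3/4)>0$. Thus $\alpha$ is a probability vector with support $S$. Also

$$\frac4{9sL}\le\gamma\le\frac1{2nL}.$$

It follows that

$$\langle\alpha,\Phi_j\rangle=\frac{\gamma c_j}2\cdot\frac{3s}4\ge\frac1{12L}.$$

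Together with (11), this proves (6).

**The perturbation.** Where $t_0\ne0$, Propositions 2 and 3 give $|\mathcal F\alpha|=O(\gamma)$. For large $L$, we therefore have $\mathcal Fu=1/n-\mathcal F\alpha\ge1/(2n)$ there. Define

$$\nu=\gamma L\,\Phi_0/\mathcal Fu$$

on the support of $\Phi_0$, and $\nu=0$ elsewhere. Then $|\nu|\le2n\gamma L\le1$. Only $\Lambda_0$ and $\Lambda_1$ pass through $v^0$. By claim 3 of Proposition 2 and by (10), $\nu$ is a function of $(t_0,\chi_0,\chi_1)$ over that cell. This proves claim 1.

**The image.** Since $1\le\mu\le3+2\theta$, the image is well defined and real. By (4), $1+Cn^2|\mathcal Fx|^2=\mu$ away from the origin, so $\kappa(x)\le3+2\theta$.

Let $W_a$ be the space of functions on $\mathbb Z_{p_a}^2$ that are constant on crosses and sum to zero over the nonzero points. The array $\mu$ does not depend on the diagonal signs $z_{a,a}$. Hence $\sigma\sqrt{\mu-1}$ lies in $\mathbb R^{\mathbb Z_2^2}\otimes W_1\otimes\dots\otimes W_r$. By (3), the DFT agrees on $W_a$ with the operator

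$$f\mapsto f-f(0)\delta+f(0)\mathbf 1/p_a.$$

This operator has maximum absolute row sum at most $2$, as does the DFT on $\mathbb Z_2^2$. Therefore

$$\|\mathcal F(\sigma\sqrt{\mu-1})\|_\infty\le2^{r+1}\sqrt{2+2\theta}=O(n/\sqrt P).$$

For large $P$, this gives $x\in[0,1]^G$ and proves claim 2.

**Optimality.** Since $\mathcal Fu(0)=0$, we have $Mu=\mathcal F(\mu\mathcal Fu)$. Using $\mathcal F\Psi=-\Psi$, we obtain

$$Mu=(2+\theta)\delta+\frac\theta n\Psi-\gamma M_0\alpha'-\frac\gamma2M_0\Phi(c)+\gamma L\,\mathcal F\Phi_0.$$

On $S$, the last two terms cancel by Proposition 3. There $Mu$ equals the constant

$$\tau=\frac\theta n-\gamma\big(2+\tfrac32\theta\big)=\frac\theta n\big(1-O(1/L)\big).$$

Outside $S\cup\{0\}$, we have $\Psi\le0$. Also $L\le\theta$, and $\|\mathcal F\Phi_0\|_\infty=O(1)$ by (10). Propositions 2 and 3 then give

$$Mu\le O\big(\gamma\theta(1+L/P)\big)=\frac\theta n\,O(1/L+1/P)<\tau$$

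for large $L$ and $P$. Lemma 4 yields (5). Finally, $D\le(3+2\theta)\|u\|^2\le2(3+2\theta)\le5\theta$. ∎

### C. Propagation along the cycle

Call $\Lambda_j$ *open at time $k$* if $j\in\{-k,\dots,k+1\}$ modulo $L$. For a cell $v$, let $V_k(v)$ be the group of sets generated under symmetric difference by:

1. the singletons $\{(a,a)\}$ with $v_a\ne0$;
2. the sets $I_{a_j}$ for the open rods $\Lambda_j$ that contain $v$;
3. the set $I_{a_j}\cup I_{a_{j+1}}$, if $v=v^j$.

Let $\mathcal A_k$ be the complex span of the arrays $g\otimes[v,I]$, where $g$ is any function on $\mathbb Z_2^2$ and $I\in V_k(v)$. These spaces increase with $k$.

**Lemma 5.** *The space $\mathcal A_k$ is closed under the element-wise maps of Definition 1, and $\mathcal F^{\pm1}\mathcal A_k\subseteq\mathcal A_{k+1}$.*

*Proof.* Monomials on different cells have product zero, and $[v,I][v,I']=[v,I\triangle I']$. Hence $\mathcal A_k$ is an algebra containing $\mathbf 1$. Such an algebra consists of all arrays that are constant on the classes of some partition of $G$. This proves the first claim.

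Now let $I\in V_k(v)$, and let $[v',I]$ occur in $\mathcal F[v,I]$. We show that $I\in V_{k+1}(v')$. Write $I=\Delta\cup\bigcup_{a\in B}I_a$, where $\Delta$ consists of diagonal pairs. The cells $v$ and $v'$ agree in all touched coordinates, so $\Delta\in V_k(v')$. There are three cases.

- If $B$ is empty, then $I=\Delta$ and we are done.
- If $|B|\ge2$, then $I$ touches every coordinate, so $v'=v$.
- If $B=\{a\}$, then $v'$ lies on the rod through $v$ in direction $a$. When $v$ is not on the cycle, $I_a$ must be a generator of type 2, so this rod is already open. When $v=v^j$, this rod is $\Lambda_j$ or $\Lambda_{j+1}$. One of the two is open at time $k$, because generators of types 1 and 3 cannot produce $I$. Both are then open at time $k+1$.

Finally, $\mathcal F^{-1}=\mathcal F$ on $\mathcal A_k$, because its arrays are even. ∎

*Proof of Theorem 1.* Fix $r\ge3$ with $1/r<\eta$, and let $P$ be a sufficiently large power of two. This gives infinitely many $n$. Let $L$ be the largest power of two not exceeding $\min\{m^{r-1},\sqrt{\kappa/(9P)}\}$. Since $n=\Theta(P^r)$,

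$$L=\Omega\big(n^{-1/r}\min\{n,\sqrt\kappa\}\big).$$

In particular $L=\Omega(n^{\eta-1/r})$, so Proposition 1 applies. It gives $\kappa(x)\le3+8PL^2\le\kappa$. For large $P$, the number $k$ of rounds is at most $L/8$.

By (4) and claim 1 of Proposition 1, both $y$ and $\mathcal Fx$ lie in $\mathcal A_0$. Thus $x\in\mathcal A_1$. Lemma 5 gives $w\in\mathcal A_{k+1}$. With (1), it also gives $\mathcal Fw,\xi\in\mathcal A_{k+3}$.

Call $j$ *sealed* if neither $\Lambda_j$ nor $\Lambda_{j+1}$ is open at time $k+3$. At least $L-2k-9\ge L/2$ indices are sealed. For a sealed $j$, every set in $V_{k+3}(v^j)$ has off-diagonal part $\emptyset$ or $I_{a_j}\cup I_{a_{j+1}}$. The monomials of $\Phi_j$ and $\sigma\Phi_j$ have off-diagonal part $I_{a_j}$ or $I_{a_{j+1}}$. Both arrays are therefore orthogonal to $\mathcal A_{k+3}$.

The $\Phi_j$ have disjoint supports and are bounded by one. By (5) and (6),

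$$\|\xi-\xi^*\|_1\ge\sum_{j\text{ sealed}}\langle\xi^*,\Phi_j\rangle\ge\frac L2\cdot\frac2D\cdot\frac1{12L}=\frac{\|\xi^*\|_1}{48}.$$

For the filter, (1), (4) and (5) give

$$\mathcal Fw^*=\frac{2\sqrt C}D\,\sigma\sqrt{\mu-1}\,\big(1/n-\mathcal F\alpha\big).$$

For a sealed $j$, we have $\mu=2$ on the support of $\Phi_j$. Since $\Phi_j$ has sum zero, (6) yields

$$|\langle\mathcal Fw^*,\sigma\Phi_j\rangle|=\frac{2\sqrt C}D\langle\alpha,\mathcal F\Phi_j\rangle\ge\frac{2\sqrt C}{12DL}.$$

Bessel's inequality now gives

$$\|w-w^*\|^2\ge\frac L2\cdot\frac{4C}{144D^2L^2}\cdot\frac4{3s}=\frac{J^*}{216\,DsL}.$$

We have $D\le5\theta\le5n^2/P$ and $2sL=|S|\le n^2$. Hence $\|w-w^*\|^2\ge n^{-4}J^*$ once $P\ge540$. The two remaining claims follow from $J^*\ge\|w^*\|^2$ and (2). ∎

### D. Upper bounds

*Proof of Theorem 2.* **Accelerated gradients.** Write $\kappa=\kappa(x)$ and $\|u\|_M^2=\langle u,Mu\rangle$. By Lemma 3, $u^*=y\xi^*$ minimizes

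$$\Gamma(u)=\tfrac12\|u\|_M^2-\langle y,u\rangle$$

over $\mathcal K$. On arrays with sum zero, $\Gamma$ is $1$-strongly convex and $\kappa$-smooth. For such a function, the accelerated projected gradient method started at zero satisfies

$$\Gamma(u^k)-\Gamma(u^*)\le(1-\kappa^{-1/2})^k\big(\Gamma(0)-\Gamma(u^*)+\tfrac12\|u^*\|^2\big)$$

by [20, Theorem 10.42]. Once $\mathcal Fx$ is known, a gradient takes two transforms. The projection onto $\mathcal K$ is $f\mapsto y\max\{0,y(f-\lambda)\}$ for a suitable scalar $\lambda$. The method is therefore oblivious.

Since $\mathcal K$ is a cone, $\Gamma(0)-\Gamma(u^*)=\frac12\|u^*\|_M^2$. For $w^k=CX^\top u^k$, we get

$$\|w^k-w^*\|^2\le C\|u^k-u^*\|_M^2\le2(1-\kappa^{-1/2})^kJ^*.$$

Let $b^*$ be an optimal bias, and choose $b$ so that $X(w^k-w^*)+b-b^*$ has sum zero. The gradient of $J$ vanishes at the optimum, and the squared hinge has a $2$-Lipschitz derivative. Thus

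$$J(w^k,b)-J^*\le\|w^k-w^*\|^2+C\|X(w^k-w^*)+b-b^*\|^2\le\kappa\|w^k-w^*\|^2.$$

Minimizing over $b$ does at least as well. This proves claim 1.

**Exact solution.** Let $\mathcal P_0$ be the partition of $G$ into joint level sets of $x$ and $y$. Let $\mathcal Q_k$ be the partition into joint level sets of the arrays $\mathcal F1_B$, $B\in\mathcal P_k$. Let $\mathcal P_{k+1}$ be the common refinement of $\mathcal P_k$ and $\mathcal Q_k$. The transform of one generic combination of the $1_B$ has level sets $\mathcal Q_k$. By induction, $k$ single transforms allow the algorithm to form any array that is constant on the classes of $\mathcal P_k$.

Each $\mathcal Q_{k+1}$ refines $\mathcal Q_k$. If the two are equal, the arrays constant on the classes of $\mathcal P_{k+1}$ form a space closed under $\mathcal F$, $\mathcal F^{-1}=\mathcal F^3$ and element-wise maps. This space contains all iterates of the first algorithm, and hence their limit $w^*$. It remains to bound the number of strict refinements. We do so in the manner of [18].

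Let $U$ be the group of units modulo $n$. For $g\in U$, the Galois automorphism $e^{2\pi i/n}\mapsto e^{2\pi ig/n}$ sends $\mathcal F1_B(\omega)$ to $\mathcal F1_B(g\omega)$. Hence $U$ permutes the classes of every $\mathcal Q_k$. Choose representatives $\omega_1,\dots,\omega_h$ of the orbits of $U$ on $G$, and define

$$\Pi_k=\#\{\text{orbits of classes of }\mathcal Q_k\}+\sum_{i=1}^h\log_2\big|\text{orbit of the class of }\omega_i\big|.$$

No term decreases under refinement. If a strict refinement preserves the number of orbits, some new orbit maps non-injectively and equivariantly onto an old one, and so is at least twice as large. Every orbit contains the class of some $\omega_i$. Thus each strict refinement increases $\Pi_k$ by at least one, while $0\le\Pi_k\le h(1+\log_2n)$.

Finally, counting the elements of $G$ by their order $l$ gives

$$h=\sum_{l\mid n}\ l\prod_{p\mid l,\ p\text{ prime}}(1+1/p)\le n(1+\ln n)^2.$$

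This proves claim 2. ∎
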